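# Reinforcement Learning with Fully Trained Recurrent Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Echo state networks owe their stability guarantee in reinforcement learning to their frozen recurrent weights. We ask whether freezing is needed. If the network is unrolled for a bounded number of steps, it is not. For every smooth network definable in an o-minimal structure, including tanh, LSTM and attention networks of any size, the mean dynamics of SARSA(λ) keeps the value estimates bounded, whichever weights are trained. With a trained linear readout they converge to a bounded region. For a fixed policy, the value error grows by at most a factor that is independent of the rewards, the transition probabilities and the weights. With unbounded unrolling the conclusion fails: the values of a two-neuron linear network can blow up in finite time.

## 1 Introduction

An agent that cannot observe the state of its environment needs memory, and recurrent neural networks are a natural way to supply it. Their stability under temporal-difference (TD) learning is hard to establish, because the TD update is in general not the gradient of any loss.

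Szita, Gyenes and Lőrincz [1] avoided this difficulty with an echo state network (ESN). Only its linear readout is trained, which let them appeal to Gordon's theorem [2] that linear SARSA converges to a bounded region. They observed that no such guarantee was available for Elman or LSTM networks [3], whose internal weights are learned.

Some assumption on the approximator is necessary. Tsitsiklis and Van Roy [4] made on-policy TD diverge with a smooth approximator shaped like an infinite spiral. A finite network built from the usual components cannot contain such a spiral. Its weights can nevertheless circle around many times, and one might expect the values to grow on every round.

We prove that they cannot grow without bound. The proof uses only a finiteness property of the network, called o-minimality. It needs no assumption on width, initialization or approximation power, and no projection or regularization. We then show that a recurrent network with unbounded memory can lose this stability.

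## 2 Related Work

Nonlinear TD learning is a gradient flow in reversible environments [5]. Convergence is also known when the network stays close to its linearization [6, 7], and for regularized mean-field models [8].

The closest result is due to Brandfonbrener and Bruna [9]. For homogeneous approximators and a fixed policy, they bound the *lower* limit of the norm of the values under the mean dynamics. They bound the upper limit under an additional bi-Hölder assumption and leave the general case open. A bound on the lower limit permits ever larger bursts. We exclude them, without homogeneity and with changing policies, although our region is larger than theirs by a constant factor. Their homogeneity argument is used in Theorem 12(c).

Two further ideas are borrowed. Differentiating along a definable curve of worst cases is the talweg argument of Kurdyka [10], also used by Daniilidis and Drusvyatskiy [11]. The use of Helly's theorem, and the induction on the number of unconstrained directions, follow Fefferman and Shvartsman's work on Lipschitz selections [12].

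## 3 Short Introduction to Definable Networks

An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^n$, called *definable*. It contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ are finite unions of points and intervals. A map is definable if its graph is, and a family is definable if it is so jointly with its parameters. Anything described by a first-order formula in definable objects is definable.

There is such a structure containing the exponential function [13] and the Gaussian error function [14]. Hence every finite composition of arithmetic operations, tanh, sigmoid, softmax, GELU and normalization layers is definable in its weights and inputs. An example is

$$u_t=\tanh(Fu_{t-1}+Gx_t),\qquad Q=Hu_t,\tag{1}$$

run from $u_0=0$ for at most $L$ steps. We use the following standard facts [15].

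**Theorem 1.** *In an o-minimal structure:*

*(a) One can definably choose an element from each nonempty set of a definable family.*

*(b) The functions of one variable in a definable family are $C^1$ and monotone between a uniformly bounded number of breakpoints. If they are uniformly bounded, so are their total variations.*

*(c) The planar sets in a definable family split definably into a bounded number of cells. A cell is a point, a vertical interval, the graph of a continuous monotone function on an interval, or the open region between two such graphs, with $\pm\infty$ allowed.*

## 4 Reinforcement Learning with Trained Networks

Let observations and actions come from finite sets, let rewards be bounded by $r_{\max}>0$, and let $\gamma<1$. Episodes last at most $L$ steps, and the network is reset between them. No Markov property is assumed. Let $Z$ be the finite set of history–action pairs that can occur. The network defines $Q(\theta)\in\mathbb R^Z$, where $\theta\in\mathbb R^p$ collects the trained weights.

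After an episode $\omega_0,\omega_1,\dots$, SARSA(λ) makes the update

$$\theta\leftarrow\theta+\alpha\sum_t\Big(\sum_{j\ge0}(\gamma\lambda)^j\big[r_{t+j+1}+\gamma(1-\lambda)Q(\omega_{t+j+1})\big]-Q(\omega_t)\Big)\nabla Q(\omega_t),\tag{2}$$

where terms beyond the end of the episode vanish. The mean direction of this update is $-DQ^\top(BQ-\rho)$, for a matrix $B$ and a vector $\rho$ determined by the policy.

Let $d(\omega)$ be the expected number of visits to $\omega$, and let $\|f\|_d^2=\sum d(\omega)f(\omega)^2$. The Cauchy–Schwarz inequality and $\gamma(1-\lambda)/(1-\gamma\lambda)\le\gamma$ give

$$f\cdot Bf\ge(1-\gamma)\|f\|_d^2,\quad |f\cdot Bf'|\le2\|f\|_d\|f'\|_d,\quad |\rho(\omega)|\le \frac{d(\omega)r_{\max}}{1-\gamma}.\tag{3}$$

The same formulas hold in a continuing task if the network is run on the last $L$ inputs and $d$ denotes stationary frequencies. This covers Markov decision processes of order at most $L$.

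We assume $0<d_0\le d(\omega)\le d_1$ for all policies used. In the episodic case, ε-greedy exploration ensures this. A *mean path* is a solution of

$$\dot\theta=-DQ(\theta)^\top g,\qquad g=B_tQ(\theta)-\rho_t,$$

where $(B_t,\rho_t)$ varies measurably in the closed convex hull of the possible pairs. This allows arbitrary policy changes, including chattering. With $R_0=2d_1\sqrt{|Z|}\,r_{\max}/((1-\gamma)^2d_0)$, (3) yields

$$Q\cdot g\ge\tfrac12(1-\gamma)d_0|Q|^2\quad\text{and}\quad|g|\le3d_1|Q|\qquad\text{whenever }|Q|\ge R_0.\tag{4}$$

## 5 Theoretical Results

Let $V:\mathbb R^p\to\mathbb R^n$ be a $C^1$ map from a fixed definable family. All constants below are uniform over this family.

A *band* of level $z>0$ and ratio $\Lambda$ is the set $\{z\le|V|\le\Lambda z\}$. An *arc* $I$ is a Lipschitz curve in a band, defined on a compact time interval, with

$$\dot\theta=-DV(\theta)^\top g,\qquad |g|\,|V(\theta)|\le1.$$

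Its duration is $T(I)$ and its diameter is $D(I)$. It *fits* in the ball $(x,r)$, of centre $x$ and radius $r>0$, if it lies in that closed ball and $D(I)\le r$. We call $(x',r')$ a *sub-ball* of $(x,r)$ if $|x'-x|\le r$ and $r'\le r$.

A *field* is a map $q(y)=\xi+\beta(y-x)$ with scalar *slope* $\beta=\beta(q)$. Fields are gradients, so for an arc from $y$ to $y'$ we may put

$$e(I;q,\tau):=\int_I\big(q(\theta)\cdot\dot\theta+\tau\,g\cdot V\big)dt=q(y)\cdot(y'-y)+\tfrac\beta2|y'-y|^2+\tau\int_Ig\cdot V\,dt.\tag{5}$$

For every vector $\xi$,

$$|\xi\cdot\dot\theta+\tau\,g\cdot V|\le|DV\xi-\tau V|/|V|.\tag{6}$$

If $V$ were homogeneous, a radial field would satisfy $DVq=V$. Then $e(I;q,1)$ would vanish, giving a Lyapunov function. We show that definable maps have a substitute for homogeneity on most bands. It is described by moving finitely many balls and points at a time.

**Definition 2 (motion).** Fix a band. Consider finitely many pairs $(x_i,r_i)$, each either a ball or a point of the band, in which case $r_i=0$. A *motion with rate $\tau$ and error $\delta$* assigns to them vectors $\xi_i$ and numbers $\beta_i$ such that

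- (M1) $|DV(x_i)\xi_i-\tau V(x_i)|\le\delta|V(x_i)|$ if $r_i=0$;
- (M2) $|\xi_j-\xi_i-\beta_i(x_j-x_i)|\le\delta r_i$ if $r_i>0$, $r_j\le r_i$ and $|x_j-x_i|\le r_i$;
- (M3) $|\beta_i-\beta_j|\le\delta(r_i/r_j)^{1/4}$ if $0<r_j\le r_i$.

**Definition 3 (error at depth $m$).** For a ball $b=(x,r)$, let $N_m(b;q,\tau)$ be the least $\delta$ with the following property. Whenever at most $m$ balls or points are added to $b$, there is a motion with rate $\tau$ and error $\delta$ that assigns $(q(x),\beta(q))$ to $b$.

For fixed additions, the least error is a quotient of a finite-dimensional seminorm, so it is attained. Thus $N_m$ is a seminorm in $(q,\tau)$. It increases with $m$ and with the band. Assigning zero to the additions shows that

$$N_m(b;q,\tau)\le|q(x)|/r+|\beta(q)|+|\tau|.\tag{7}$$

We omit $\tau$ when it is zero, and write $m^+=1+(p+2)m$.

**Lemma 4.** *Let $b'=(x',r')$ be a sub-ball of $b=(x,r)$, and let $N_{m^+}(b;q,\tau)\le\delta$. There is a field $q'$ with*

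$$N_m(b';q',\tau)\le\delta,\quad|(q'-q)(x')|\le\delta r,\quad|\beta(q'-q)|\le\delta(r/r')^{1/4}.$$

*In particular, $N_m(b';q,\tau)\le3\delta r/r'$.*

*Proof.* For each list of at most $m$ additions to $b'$, consider the fields that satisfy the last two displayed inequalities and extend to a motion with rate $\tau$ and error $\delta$. They form a compact convex subset of $\mathbb R^{p+1}$. Any $p+2$ of these sets intersect, as we see by adding $b'$ and all their lists to $b$. Helly's theorem gives $q'$. The last claim follows from (7). ∎

**Definition 5 (free ball).** A ball $b$ of radius $R$ is *$(k,\eta)$-free at depth $m$* if there is a $k$-dimensional subspace $E$ with $N_m(b;v)\le\eta|v|/R$ for all constant fields $v\in E$. We write $P$ for the orthogonal projection onto $E$.

**Lemma 6.** *Let $b$, of radius $R$, be $(k,\eta)$-free at depth $m^+$, with $\eta$ small. For each sub-ball $b'=(x,r)$ there are fields $h^v_{b'}$, linear in $v\in E$, such that $Ph^v_{b'}(x)=v$ and*

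$$|h^v_{b'}(x)-v|\lesssim\eta|v|,\quad N_m(b';h^v_{b'})\lesssim\eta\frac{|v|}R,\quad|\beta(h^v_{b'})|\lesssim\eta\frac{|v|}R\Big(\frac Rr\Big)^{1/4}.\tag{8}$$

*Moreover:*

*(i) $b'$ is $(k,O(\eta))$-free at depth $m$.*

*(ii) If $b'$ is not $(k+1,\eta')$-free at depth $m$ and $\eta/\eta'$ is small, then every field with $Pq(x)=0$ satisfies*

$$|q(x)|\lesssim r\big(N_m(b';q,\tau)+|\beta(q)|+|\tau|\big)/\eta'.$$

*The constants depend only on $p$.*

*Proof.* Apply Lemma 4 to an orthonormal basis of $E$ and extend linearly. The map sending $v$ to the projected value at $x$ is within $O(\eta)$ of the identity. Composing with its inverse gives (8).

By (7) and (8), the constant field $h^v_{b'}(x)$ has error $O(\eta|v|/r)$ on $b'$. This proves (i).

For (ii), the constant field $u=q(x)$ has error at most $s=N_m(b';q,\tau)+|\beta(q)|+|\tau|$. The vector $h^v_{b'}(x)+tu$ has length $\gtrsim|v|+|tu|$ and error $\lesssim\eta|v|/r+|t|s$. If $|u|$ exceeded a large multiple of $rs/\eta'$, these vectors would make $b'$ $(k+1,\eta')$-free. ∎

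Definability enters through the next three lemmas. In them, $m$ and $\Lambda$ are fixed.

**Lemma 7.** *Let $s\mapsto(x(s),r(s),z(s))$ belong to a definable family of curves. Let $q_s$ be the field with value $x'(s)$ at $x(s)$ and slope $r'/r$. Using the band of level $z(s)$, we have*

$$\int N_m\big((x(s),r(s));q_s,z'/z\big)\,ds\le C,$$

*uniformly over the family.*

*Proof.* Choose definably additions $(x_i(s),r_i(s))$ whose least error is at least half the integrand. Include the original ball among the pairs. Between boundedly many breakpoints, all these functions are $C^1$ and the side conditions in Definition 2 do not change.

The velocities $\xi_i=x_i'$ and $\beta_i=r_i'/r_i$ form a motion with rate $z'/z$. Its errors in (M1), (M2) and (M3) are at most the norms of the derivatives of

$$V(x_i)/z,\qquad(x_j-x_i)/r_i,\qquad4(r_j/r_i)^{1/4},$$

respectively. Each of these functions is bounded where the corresponding side condition holds. Theorem 1(b) completes the proof. ∎

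**Lemma 8.** *There is $c>0$ with the following property. For every band, point $y$ and radii $r,s>0$, there is a closed interval $S\subset[r/8,r/4]$ of length $cr$ such that each $y'$ with $|y'-y|\in S$ has a vector $u$ satisfying*

$$|u|\le r,\qquad u\cdot(y'-y)\ge cr|y'-y|,\qquad N_m((y',s);u)\le1.$$

*Proof.* Call $t\in[r/8,r/4]$ bad if some point at distance $t$ from $y$ has no such vector. The bad set has a bounded number of components, uniformly in all parameters, including $c$. Choose a witness $x(t)$ definably. By Lemma 7 and Theorem 1(b), the integral of

$$N_m((x(t),s);x'(t))+|x'(t)|/r$$

over the bad set is at most a constant $C$ independent of $c$.

Since $x'(t)\cdot(x(t)-y)=t$, the vector $u=crx'(t)$ would work wherever this integrand is at most $1/(cr)$. So the bad set has measure at most $Ccr$. For small $c$, its complement contains the required interval. ∎

For a function $\phi$ of balls, write $\partial_q\phi$ for its derivative when the centre $x$ moves with velocity $q(x)$ and the radius $r$ with velocity $\beta(q)r$.

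**Lemma 9.** *Let a scalar function $\Phi$ and a vector function $\phi$ of balls be $C^1$ and belong to fixed definable families. For each $\delta>0$ there is $n$ with the following property. Suppose that balls $b_1,\dots,b_n$ and levels $z_1,\dots,z_n$ satisfy*

$$z_{j+1}\ge2z_j,\qquad\Phi(b_{j+1})\le\Phi(b_j),\qquad|\phi(b_j)|\le2.$$

*Then for some $j$, using the band of level $z_j$, there is a field $q$ with*

$$N_m(b_j;q,1)\le\delta,\qquad|\partial_q\phi(b_j)|\le\delta,\qquad\partial_q\Phi(b_j)\le0.$$

*Proof.* Call $(b,z)$ bad if $|\phi(b)|\le2$ and no such field exists. Split the image of the bad set under $(b,z)\mapsto(z,\Phi(b))$ into boundedly many cells. If all $(b_j,z_j)$ are bad, two of their images lie in one cell, with $z_j/z_i$ as large as we please for large $n$.

These two points are joined within the cell by the graph of a nonincreasing function $f$ from a definable family. For a graph cell this is immediate. For the region between $f_1$ and $f_2$, clip the affine interpolant to $[f_1+\epsilon,f_2-\epsilon]$, with $\epsilon$ small. A nondecreasing boundary never alters the interpolant, so the result is nonincreasing.

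Choose bad pairs $(b(z),z)$ definably with $\Phi(b(z))=f(z)$. Let $q$ be the field describing the velocity $z\,b'(z)$. Then $\partial_q\Phi\le0$. By Lemma 7 and Theorem 1(b),

$$\int_{z_i}^{z_j}\big(N_m(b(z);q,1)+|\partial_q\phi|\big)\frac{dz}z\le C.$$

If $\log(z_j/z_i)>C/\delta$, one of these pairs is not bad, a contradiction. ∎

The next lemma passes from finite configurations to arcs, however often they wind.

**Lemma 10.** *There is a depth $m_*$, depending only on $p$, and for each band ratio $\Lambda$ a constant $C_\Lambda$, such that every arc $I$ fitting in a ball $b$ of radius $R$ satisfies*

$$D(I)^2\le C_\Lambda T(I),\qquad|e(I;q,\tau)|\le C_\Lambda N_{m_*}(b;q,\tau)\big(T(I)+R^2\big).$$

*Proof.* We prove the statement for balls that are $(k,\eta_k)$-free at a depth $m_k$, with $m_k$ in place of $m_*$, by downward induction on $k$. It is vacuous for $k=p+1$, where we take $m_{p+1}=1$. The case $k=0$ is the lemma.

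Assume it for $k+1$. Put $m=m_{k+1}$ and $m_k=m^{+++}$. Let $b$ be $(k,\eta)$-free at depth $m_k$, and normalize so that $N_{m_k}(b;q,\tau)\le1$. Take $c$ from Lemma 8 at depth $m^+$. We choose, in this order, a small $\epsilon$, a number $K>3/c$, a large $M$ and a small $\eta$. Implied constants do not depend on $M$ or $\eta$. All arcs below are sub-arcs of $I$.

An arc of diameter at least $r/2$ can be cut into pieces with diameters in $[r/2,r]$: cut whenever the diameter reaches $r/2$, and attach the remainder to the last piece.

*Step 1: regular arcs.* Call $y$ *regular at scale $s$* if $(y,s)$ is $(k+1,\eta_{k+1})$-free at depth $m$. Suppose that $J$ fits in a ball $b'$ of radius $r$, that $D(J)\ge\epsilon r/2$, and that all its points are regular at scale $\epsilon r$. Cut $J$ at scale $\epsilon r$. The induction hypothesis and Lemma 4, applied to the pieces, give

$$r^2\lesssim T(J),\qquad|e(J;h,\sigma)|\lesssim N_{m^+}(b';h,\sigma)\,T(J)$$

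for all fields $h$ and rates $\sigma$.

*Step 2: a field on every sub-ball.* For a sub-ball $b'=(x,r)$ of $b$, transfer $q$ by Lemma 4 and subtract a suitable $h^v_{b'}$, with $|v|\le R$. We obtain $q_{b'}$ with

$$\begin{gathered}N_{m^{++}}(b';q_{b'},\tau)\lesssim1,\qquad P(q_{b'}-q)(x)=0,\\|(q_{b'}-q)(x)|\lesssim R,\qquad|\beta(q_{b'}-q)|\lesssim(R/r)^{1/4}.\end{gathered}\tag{9}$$

For $|v|=R/\eta$, the family $h^v_{b'}$ also satisfies (9), with $q=v$ and $\tau=0$. Say that $b'$ *matches* $J$ if its centre is on $J$ and $r/2\le D(J)\le r$. We claim, for all these families at once, that

$$|e(J;q_{b'},\tau)|\le MT(J)\quad\text{whenever }b'\text{ matches }J.\tag{10}$$

Add the single point $\theta_t$ to $b'$. By (6), (M1) and (M2), the integrand in (5) is $O(1+r|\dot\theta|)$. Thus $|e(J;q_{b'},\tau)|\lesssim T(J)$ for all sufficiently small radii. It remains to extend (10) from a range of radii to one $K$ times as large.

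*Step 3: short arcs.* Suppose (10) holds up to radius $r$. Let $(y,r)$ match $J$, and call $J$ *short* if $T(J)\le rR$. Apply (10) for the fields $h^v$ to sub-arcs of a short $J$, each with a matching ball. By (5) and (8),

$$|P(y'-y)|\lesssim\eta\big(r+MT(J)/R\big)\lesssim\eta Mr\qquad(y'\in J).$$

Take $S$ from Lemma 8, with $s=\epsilon r$. If $y'\in J$ and $|y'-y|\in S$, the vector $u$ of that lemma satisfies $|u-Pu|\ge cr/2$ for small $\eta$.

On the ball $(y',\epsilon r)$, consider the field $u-h^{Pu}$. Its value at $y'$ is orthogonal to $E$ and has length at least $cr/4$. Its error and the absolute value of its slope sum to at most 2. By Lemma 6(ii), this ball is $(k+1,C_p\epsilon/c)$-free at depth $m^+$, where $C_p$ depends only on $p$. By Lemma 6(i), if $\epsilon$ is small, $y'$ is regular at every scale up to $\epsilon r$.

The arc $J$ reaches distance $r/4$ from $y$. It therefore has a sub-arc $J^\circ$ on which the distance from $y$ stays in the middle third of $S$ and runs from one end of it to the other. Step 1 applies to $J^\circ$, so $r^2\lesssim T(J^\circ)$.

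*Step 4: a tree of arcs.* Start with an arc and a matching ball whose radius is at most $K$ times one for which (10) is known. Cut the arc at a scale $K$ times smaller. A piece at scale $r$ is a *leaf* if all its points are regular at scale $\epsilon r$. For any other piece, choose a point $y$ on it that is not, give the piece the ball $(y,r)$, and cut it again in the same way.

On a leaf, the field of its parent contributes at most a constant times the duration, by Step 1.

Now let $J$ be a non-leaf piece with ball $b'=(y,r)$ and parent ball $b''$. Write

$$q_{b''}=q_{b'}+h^v_{b'}+h,\qquad v=P(q_{b''}-q_{b'})(y).$$

By (9), $|v|\lesssim r(R/r)^{1/4}$. Hence (10) gives

$$|e(J;h^v_{b'})|\lesssim\eta M(r/R)^{3/4}T(J).$$

The field $h$ satisfies $Ph(y)=0$, $N_{m^+}(b';h)\le C_pK$ and $|\beta(h)|\lesssim(R/r)^{1/4}$. Since $y$ is not regular, Lemmas 4 and 6(ii), applied to $(y,\epsilon r)$, give

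$$|h(y)|\le C_1\big(K+\epsilon|\beta(h)|\big)r,\tag{11}$$

where $C_1$ is independent of $\epsilon$ and $K$. Thus $|e(J;h)|\lesssim(1+|\beta(h)|)r^2$. If $J$ is not short, this is $O((r/R)^{3/4}T(J))$.

If $J$ is short, evaluate the potential of $h$ at the ends of $J^\circ$ and use Step 1:

$$\frac c{24}|\beta(h)|r^2-|h(y)|r\le|e(J^\circ;h)|\lesssim T(J^\circ).$$

We require $C_1\epsilon\le c/48$. Then (11) and $r^2\lesssim T(J^\circ)$ imply $|e(J;h)|\lesssim T(J^\circ)$.

Because $K>3/c$, every child of $J$ that meets $J^\circ$ has all its distances from $y$ in $S$, and so is a leaf. Consequently, the arcs $J^\circ$ belonging to different pieces do not overlap in time.

Stop at a generation where the small-radius bound of Step 2 applies, and sum. The leaves do not overlap, nor do the pieces of one generation. The factors $(r/R)^{3/4}$ form a geometric series over the generations. The total is therefore at most $C(1+\eta M)$ times the duration of the initial arc. Taking $M\ge2C$ and then $\eta$ small proves (10).

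Finally, let $r=D(I)>0$, and take a matching ball $b'$ of radius $r$. Either $T(I)>rR\ge r^2$, or Step 3 gives $r^2\lesssim T(I)$. By (9), replacing $q_{b'}$ with $q$ in (10) costs $O(R^2)$. If $D(I)=0$, the bound on $e$ follows directly from (6) and (M1). ∎

We can now prove the main theorem.

**Theorem 11.** *For every definable family of $C^1$ maps $V$ and every $\kappa>0$, there is a constant $C$ with the following property. If*

$$\dot\theta=-DV(\theta)^\top g,\qquad g\cdot V(\theta)\ge\kappa|V(\theta)|^2,\qquad|g|\le|V(\theta)|$$

*almost everywhere on $[s,t]$, with $g$ measurable, then $|V(\theta_t)|\le C|V(\theta_s)|$.*

*Proof.* Within a band, change time so that $g$ is replaced by $g/|V|^2$. The solution becomes an arc with $g\cdot V\ge\kappa$. Call such an arc a *crossing* if it goes from the bottom of its band to the top. We must find a ratio for which no crossing exists.

A crossing of ratio $\Lambda^n$ contains, in time order, crossings of the $n$ consecutive bands of ratio $\Lambda$. End each at the first visit to its top, and start it at the last preceding visit to its bottom.

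We prove the following by downward induction on $k$: *for some ratio, depth and $\eta>0$, no crossing fits in a $(k,\eta)$-free ball.* This is vacuous for $k=p+1$, and $k=0$ is the theorem.

Assume the statement for $k+1$, with ratio $\Lambda_0\ge2$ and depth $m\ge m_*$. Call crossings of this ratio *units*. Suppose that a crossing of very large ratio fits in a ball $(x_0,\ell)$ that is $(k,\eta)$-free at depth $m^{+++}$. The number $\eta$ will be chosen last. By Lemma 6(ii), if a unit fits in a sub-ball $(x,r)$, then

$$Pq(x)=0\quad\Longrightarrow\quad|q(x)|\lesssim r\big(N_m((x,r);q,\tau)+|\beta(q)|+|\tau|\big).\tag{12}$$

Here the band may be any band containing that of the unit. Implied constants in this proof do not depend on the ratios and errors chosen below.

*Step 1: constant fields.* We find $\Lambda_1$ and $\delta_1\in(0,1)$ with the following property. Let $I$ be a sub-crossing of ratio $\Lambda_1$, and let $b$ be the ball of radius $R=D(I)$ about its start. Then no constant field $\xi\perp E$ has $N_{m^+}(b;\xi,1)\le\delta_1$ in the band of $I$.

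Fix a small $\delta$. Take $n$ from Lemma 9, for ratio $\Lambda_0$ and the functions specified below, and put $\Lambda_1=\Lambda_0^n$. The symbol $o(1)$ refers to $\delta_1,\eta\to0$ with $\Lambda_1$ fixed.

Suppose that $\xi$ exists. Lemma 10 applied to $I$ gives $|\xi|\ge\kappa R/(2C_{\Lambda_1})$ for small $\delta_1$. Applied to a sub-arc $J$ from $y$ to $y'$, it then gives

$$\tfrac\kappa2T(J)\le-\xi\cdot(y'-y)+o(1)|\xi|^2.\tag{13}$$

Let $J_1,\dots,J_n$ be the units in $I$, starting at $x_1,\dots,x_n$. From (13) and $D(J_j)^2\le C_{\Lambda_0}T(J_j)$ we get $D(J_j)\lesssim|\xi|$.

Conversely, apply Lemma 4 and (12) to the ball about $x_j$ of radius $\max(D(J_j),\sqrt{\delta_1}R)$. This radius is $\gtrsim|\xi|$, so $D(J_j)\gtrsim|\xi|$. Hence $T(J_j)\gtrsim|\xi|^2$, and (13) shows that $\xi\cdot x_j$ decreases with $j$.

Put $r=\max_jD(J_j)$. Apply Lemma 9 to the balls $(x_j,r)$, with

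$$\Phi(x,s)=\xi\cdot x,\qquad\phi(x,s)=\big((x-x_1)/R,\ s/r\big).$$

For some $j$ we obtain a field $q$ with rate 1 and error at most $\delta$, such that $|\beta(q)|\le\delta$, $|q(x_j)|\le R$ and $\xi\cdot q(x_j)\le0$.

Let $h=\xi-q+h^{Pq(x_j)}$ on $(x_j,r)$. Then $Ph(x_j)=0$ and $\xi\cdot h(x_j)\ge(1-o(1))|\xi|^2$. At rate 0, its error and the absolute value of its slope are each at most $\delta+o(1)$. Now (12) gives $|\xi|\lesssim\delta r\lesssim\delta|\xi|$, which is false for our small $\delta$.

*Step 2: choosing a band.* Choose, in order, a large $C_*$, a small $\delta'$, a large $n'$, the ratio $\Lambda_2=\Lambda_1^{2n'}$, and a small $\delta_2$.

If the original ratio is large enough, there is a sub-band of ratio $\Lambda_2$ in which *every* sub-ball $(x,r)$ of $(x_0,\ell)$ has a field with

$$N_{m^{++}}((x,r);q,1)\le\delta_2,\quad|q(x)|\le\delta_2\ell,\quad|\beta(q)|\le4\delta_2(\ell/r)^{1/4}.$$

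Otherwise, a failing ball from each of many consecutive bands would contradict Lemma 9 with $\Phi=0$ and $\phi=((x-x_0)/\ell,(r/\ell)^{1/4})$. Subtracting $h^{Pq(x)}$, we obtain

$$N_{m^{++}}((x,r);q,1)\le2\delta_2,\qquad Pq(x)=0,\qquad|\beta(q)|\le(\ell/r)^{1/4}.\tag{14}$$

From now on, consider only a crossing of this band. It contains crossings $I_1,\dots,I_{2n'}$ of ratio $\Lambda_1$, with starting points $y_i$ and diameters $R_i$.

Let $q_i$ satisfy (14) on $(y_i,\min(C_*R_i,\ell))$, and let $\beta_i$ be its slope. By Lemma 4, its error on $(y_i,R_i)$ at depth $m^+$ is at most $6C_*\delta_2$. Apply Step 1 to the constant field $q_i(y_i)$, using (7), and then apply (12). We get

$$|\beta_i|\ge\delta_1/2,\qquad|q_i(y_i)|\lesssim|\beta_i|R_i/\delta_1.\tag{15}$$

*Step 3: confinement.* If $\beta_i>0$, the part of the crossing after $y_i$ has diameter less than $R'=C_*R_i$. Otherwise $R'\le\ell$, and some arc $J$ starts at $y_i$, fits in $(y_i,R')$ and ends at distance at least $R'/2$. Lemma 10 gives

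$$\beta_iR'^2/8-|q_i(y_i)|R'+\kappa T(J)\le2C_{\Lambda_2}\delta_2\big(T(J)+R'^2\big).$$

This contradicts (15) if $C_*$ is a large multiple of $1/\delta_1$ and $\delta_2$ is small. If $\beta_i<0$, the same calculation for an arc ending at $y_i$ confines the part before $y_i$.

*Step 4: the contradiction.* At least $n'$ of the slopes have the same sign. Suppose it is positive, and keep only those indices. Let $y$ be the end of the crossing, and let $r_i$ be the diameter of the part after $y_i$. The $r_i$ are nonincreasing, and $R_i\le r_i\le2C_*R_i$.

Apply Lemma 9 to the balls $(y,r_i)$ and the bands of the $I_i$, with $\Phi(x,r)=r$ and $\phi(x,r)=(x-y)/r$. For large $n'$, some $i$ has a field $q'$ with

$$N_{m^{++}}((y,r_i);q',1)\le\delta',\qquad|q'(y)|\le\delta'r_i,\qquad\beta(q')\le0.$$

A convex combination $\xi=(1-t)q_i+tq'$ has slope zero. By Lemma 4, its error on $(y_i,R_i)$, at rate 1 and depth $m^+$, is at most $6C_*\max(\delta',\delta_2)\le\delta_1/2$. Since $t|\beta(q')|\le\beta_i$, (14) gives

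$$|P\xi|\le(\delta'+\beta_i)r_i\lesssim C_*R_i(\ell/R_i)^{1/4}.$$

Subtract the constant field $h^{P\xi}(y_i)$ belonging to the ball $(y_i,R_i)$. By (7) and (8), this adds an error $O(\eta C_*)$. For small $\eta$, the resulting constant field is orthogonal to $E$ and contradicts Step 1.

If the common sign is negative, let $y$ be the start of the crossing and $r_i$ the diameter of the part up to the end of $I_i$. The same argument applies with $\Phi=-r$. ∎

**Theorem 12.** *In the setting of Section 4, let the network be definable and $C^1$ in its trained weights.*

*(a) For a fixed policy, let $Q^\pi=B^{-1}\rho$ be the tabular solution. Every mean path satisfies*

$$\|Q(\theta_t)-Q^\pi\|_d\le C\,\|Q(\theta_0)-Q^\pi\|_d,$$

*where $C$ depends only on the unrolled architecture, $|Z|$ and $\gamma$.*

*(b) For changing policies, every mean path can be continued for all time and satisfies $|Q(\theta_t)|\le C\max(R_0,|Q(\theta_0)|)$. Here $C$ also depends on $d_0/d_1$.*

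*(c) If the network has a trained linear readout, then $|Q(\theta_t)|\le CR_0$ after a finite time.*

*(d) With such a readout, the episodic algorithm (2) can be run in stages, with step sizes depending only on the stage number and the norm of the weights at its start, so that the Robbins–Monro conditions hold and $\limsup|Q|\le C(CR_0+1)+1$ with probability 1.*

*Proof.* (a) Apply Theorem 11 to $V=\operatorname{diag}(d)^{1/2}(Q-Q^\pi)$. By (3), its hypotheses hold with $\kappa=(1-\gamma)/2$ after a constant change of time. The inputs, the frozen weights, $d$ and $Q^\pi$ are parameters of one definable family.

(b) By (4), Theorem 11 applies to $V=Q$ on every interval where $|Q|\ge R_0$, with $\kappa=(1-\gamma)d_0/(6d_1)$. This gives the bound. The path therefore stays in a band of the map $(Q,1)$, and $g$ is bounded. Lemma 10 gives $|\theta_t-\theta_0|=O(\sqrt t)$, so the weights cannot escape in finite time.

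(c) Since $Q$ is linear in the readout $H$, we have $\frac d{dt}|H|^2=-2Q\cdot g$. By (4), $|Q|\le R_0$ at some time no later than $T_0=|H_0|^2/((1-\gamma)d_0R_0^2)$. Apply (b) from then on.

(d) In stage $j$, round the norm of the weights up to an integer. Let $T_j\ge1$ bound $T_0$ on the ball of that radius. Run $T_j/\alpha_j$ episodes with step size $\alpha_j$.

By the proof of (b), mean paths of duration $T_j$ from this ball stay in a bounded set. Stop the iterates if they leave its unit neighbourhood. Their accumulated noise is a martingale with second moment $O(\alpha_j)$. By Doob's inequality, the Arzelà–Ascoli theorem and convexity of the set of pairs $(B,\rho)$, the interpolated iterates approach the set of mean paths uniformly, in probability, as $\alpha_j\to0$. This convergence is uniform over starting points in the ball and over the choice of policies.

Choose $\alpha_j\le2^{-j}/T_j$ so small that the values stay within 1 of those of a mean path with the same start, except with probability $2^{-j}$. The step sizes then have infinite sum and summable squares. Almost surely, all but finitely many stages succeed. A successful stage ends with $|Q|\le CR_0+1$ by (c), and (b) bounds the values throughout the next one. ∎

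*Note:* The theorem bounds the values. The weights may drift, and the learned policy need not be good. The constant $C$ is not explicit and may be very large. Part (d) concerns sufficiently small step sizes, and we make no claim for every Robbins–Monro sequence.

## 6 A Test Case: Unbounded Unrolling

In a continuing task, a recurrent network that is never reset depends on infinitely many inputs, and Theorem 11 does not apply. We show that its conclusion can then fail.

Let the observations $x_t$ be independent fair signs. There is one action, and all rewards are zero. Consider the mean TD(0) dynamics

$$\dot\theta=-\mathbb E\big[(Q_t-\gamma Q_{t+1})\nabla Q_t\big]$$

in the stationary regime, with the exact gradient through the whole past.

**Theorem 13.** *Let $\gamma>1/2$, and consider network (1) with two neurons.*

*(a) Replace tanh by the identity and train $F$, $G$ and $H$. From a nonempty open set of initial weights, with $F$ of spectral radius below one, $\mathbb EQ^2$ tends to infinity in finite time.*

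*(b) Keep tanh and train $F$ and $H$. For every $M$ there are a frozen input matrix and initial weights for which $\mathbb EQ^2$ starts below $1/M$ and later exceeds $M$.*

*Proof.* (a) With $h_j=HF^jG$, the dynamics is

$$\dot\theta=-\sum_{j\ge0}(h_j-\gamma h_{j+1})\nabla h_j.\tag{16}$$

Suppose that $F$ has nonreal eigenvalues $\mu,\bar\mu$. Then $h_j=2\operatorname{Re}(c\mu^j)$, where $c$ and $\mu$ are smooth functions of the weights. Put $s=\operatorname{tr}F$ and $\epsilon=1-\det F=1-|\mu|^2$.

Summing the geometric series shows that $\epsilon^2$ times the right side of (16) extends smoothly across $\epsilon=0$. There it equals

$$-2|c|^2\operatorname{Re}\big[(1-\gamma\mu)\mu\,\overline{\nabla\mu}\big]=-|c|^2\big[\gamma\nabla s+(1-\gamma s)\nabla\det F\big],$$

where we used $(2\mu-s)\nabla\mu=\mu\nabla s-\nabla\det F$. Also $\nabla s\cdot\nabla\det F=s$ and $|\nabla\det F|=|F|$, the Frobenius norm. Along the rescaled field, the derivative of $\epsilon$ at $\epsilon=0$ is therefore

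$$|c|^2\big[\gamma s-(\gamma s-1)|F|^2\big].$$

Choose $s\in(1/\gamma,2)$, $HG\ne0$, and

$$F=\begin{pmatrix}s&-a\\1/a&0\end{pmatrix}$$

with $a$ large. Then $c\ne0$ and this derivative is negative. All nearby initial weights with $\epsilon>0$ reach $\epsilon=0$ in finite rescaled time, and hence in finite original time, with $c$ bounded away from zero. Meanwhile,

$$\mathbb EQ^2=\sum_jh_j^2=2|c|^2/\epsilon+O(1)\longrightarrow\infty.$$

(b) The same proof works when only $F$ is trained, with $G_0$ and $H_0$ frozen. Scaling $H_0$ then only changes the speed of the trajectory, so the initial value of $\mathbb EQ^2$ can be made less than $1/M$. Fix a compact part of this trajectory on which $\mathbb EQ^2$ comes to exceed $M$.

In the tanh network, take $G=\nu G_0$ and initially $H=H_0/\nu$. Near this compact set of stable matrices, and for small $\nu$, the state started from zero stays of order $\nu$ and contracts in an adapted norm. As $\nu\to0$, the stationary value of $u_t/\nu$ and its derivative in $F$ converge uniformly to their linear counterparts. The drift of $\nu H$ is $O(\nu^2)$. The learning trajectories therefore converge to the chosen linear one. ∎

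## 7 Conclusions

For networks unrolled over a bounded number of steps, the boundedness guarantee that motivated ESNs in reinforcement learning survives training all the weights. It holds for the mean dynamics of every smooth definable architecture, and for the episodic algorithm with suitably small steps. For networks with unbounded memory, training the recurrent weights can destroy stability, even on-policy and with zero rewards. Explicit bounds on the size of the region remain open.
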